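\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\ot}{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\trdist}[1]{\left|#1\right|_{\mathrm{tr}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\IExt}{\mathrm{IExt}}

\title{A Short Proof that Strong Low-Error Multi-Source Extractors\\
Are Secure in the General Entangled Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Chung, Li and Wu on extraction from independent
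sources against a \emph{General Entangled (GE)} adversary. It has three parts.
For extractors that are strong in all sources but one, GE security is
equivalent to security against leakage from a single source. A strong classical
two-source extractor with small enough error is GE-secure as it stands. Any
classical multi-source extractor becomes GE-secure when its output is used to
seed a quantum strong extractor on one more source.

We give self-contained proofs of all three parts. The difficulty lies in the
second, where earlier proofs measure the side information and reduce to a
classical adversary. Our proof sorts the collision probabilities of the
extractor to obtain one operator inequality, and then takes its logarithm. It
shows that an $m$-bit extractor with error $\eps$, strong in all sources but
one, is GE-secure with error $\sqrt{(2^m\eps+\delta)/2}$ if that one source has
$\log(1/\delta)$ additional bits of min-entropy. The original bound, for two
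sources and $\delta=\eps$, was $2^m\sqrt{\eps}$.
\end{abstract}

\section{Introduction}

Cryptographic protocols call for uniform secret bits, while physical sources
are biased and may be partly known to an adversary. A multi-source extractor
closes this gap by combining several independent weak sources into one nearly
uniform string. Classical leakage from the individual sources does little harm,
because one can condition on its value. A quantum register has no value to
condition on, and there are extractors that fail against quantum side
information~\cite{GKKRW08}. With several sources, the leaked registers may
moreover be entangled with one another.

Kasher and Kempe~\cite{KK12} began the study of this problem. Chung, Li and
Wu~\cite{CLW14} then introduced the \emph{General Entangled (GE)} model, in
which the adversary hands one share of an entangled state to each source and
collects the shares after the sources have acted on them. In the much weaker
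\emph{One-sided Adversary (OA)} model, only one source leaks. Their main result
is that classical extractors can be used in the GE model, either directly or
with one extra source. The purpose of this paper is to prove that result more
simply.

\subsection{Sketch of Our Results}

Call an extractor \emph{strong} if its output stays close to uniform when all
sources but the last are revealed. We prove the following three statements,
which contain Theorems 4.1, 5.3 and 5.11 of~\cite{CLW14}, respectively.

\begin{theorem}[informal, refer to Theorem~\ref{thm:equiv}]\label{thm:i1}
Strong OA security and strong GE security are equivalent, with identical
parameters.
\end{theorem}

\begin{theorem}[informal, refer to Theorem~\ref{thm:direct}]\label{thm:i2}
A strong classical extractor with $m$ output bits and error $\eps$ is strongly
GE-secure with error $\sqrt{(2^m\eps+\delta)/2}$, provided that the last source
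has $\log(1/\delta)$ additional bits of min-entropy.
\end{theorem}

\begin{theorem}[informal, refer to Theorem~\ref{thm:extra}]\label{thm:i3}
Use a classical $t$-source extractor with error $\eps_1$ to seed a quantum
strong seeded extractor with error $\eps_2$, applied to one more source. The
result is strongly GE-secure with error $\eps_1+\eps_2$.
\end{theorem}

Our contribution is the proof of Theorem~\ref{thm:i2}, the only one of the
three that derives quantum security from a purely classical hypothesis. For
Theorems~\ref{thm:i1} and~\ref{thm:i3} we condense the arguments
of~\cite{CLW14} to a few lines each, and we claim no new idea there. We do not
treat the further results of~\cite{CLW14} on block sources, privacy
amplification and network extractors.

\subsection{From Classical Security to Quantum Security}

We know of two earlier routes to a statement like Theorem~\ref{thm:i2} for
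general extractors. (Extractors of inner-product type also have dedicated
analyses~\cite{KK12,ABJO21,MSF25}.) Both routes, like ours, are useful only
when $\eps$ is small compared with $2^{-m}$.

\paragraph{One-bit Argument.}
K\"onig and Terhal~\cite{KT08} showed that, for a one-bit output, the adversary
loses little by applying the pretty good measurement in advance. This reduces
the problem to classical side information. Kasher and Kempe~\cite{KK12} carried
the argument over to two sources and proved a quantum XOR lemma. The proof
in~\cite{CLW14} applies the one-bit theorem to every parity of the output and
combines the results by the XOR lemma. It gives error $2^m\sqrt\eps$.

\paragraph{Purification Argument.}
The simplest earlier proof known to us is due to Arnon-Friedman, Portmann and
Scholz~\cite{APS16}, and builds on work of Berta, Fawzi and
Scholz~\cite{BFS16,BFS17}. It purifies the state and applies a weighted
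Cauchy--Schwarz inequality. It then recognizes the resulting expression as the
advantage of a distinguisher who first measures the side information. Finally
it invokes security against classical side information, which is proved
separately by conditioning and Markov's inequality. For two sources the error
is $\sqrt{3\cdot2^{m-2}\eps}$. That proof also handles non-strong extractors in
the Markov model, which we do not consider.

\paragraph{Collision Argument.}
Our proof has no XOR lemma, purification or auxiliary measurement, and
classical side information never appears in it. Let $f(y,x)$ be the extractor,
and let $\rho_x$ be the adversary's state when the last source equals $x$,
weighted by the probability of $x$. The classical guarantee, used only on the
test ``does the output equal $f(y,x)$?'', yields a single state $\tau$ such
that
\[
 \Exp_y \sum_{u:\,f(y,u)=f(y,x)}\rho_u\ \le\ (2^{-m}+\eps)(1+\delta)\,\tau
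 \qquad\text{for every }x.
\]
Taking logarithms bounds the relative entropy between the real and the ideal
state, and Pinsker's inequality finishes the proof. For $\delta=\eps$ the error
is at most that of either earlier argument.

Both steps have precedents. The first adapts the counting argument by which
extractors are samplers~\cite{Zuc97}; collisions of the output also appear
in~\cite{APS16}. The second follows Hayashi's analysis of universal
hashing~\cite[Appendix~A]{Hay12} (see also~\cite{Wat17}), from which we take
the identity~\eqref{eq:identity} and the use of operator concavity. What is
new, to our knowledge, is that every strong extractor satisfies the displayed
inequality, so that this method is not confined to hash functions. Since $\tau$
does not depend on $x$, we also avoid Hayashi's pinching step and its
dimension-dependent loss.

\subsection{Open Problems and Future Work}

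We do not know how far the factor $2^m$ in Theorem~\ref{thm:i2} can be reduced.
It would also be interesting to extend the collision argument to non-strong
extractors for three or more sources.

\subsection*{Organization}

Sections~\ref{sec:prelim} and~\ref{sec:model} contain three textbook facts and
the definitions. Section~\ref{sec:equiv} proves the OA--GE equivalence. The
collision argument is in Section~\ref{sec:collision}, and the construction with
an extra source is in Section~\ref{sec:extra}.

\section{Preliminary}\label{sec:prelim}

\subsection{Quantum Information}

Registers are finite-dimensional, random variables take finitely many values,
and $\log$ is to base $2$. We write $P\le Q$ if $Q-P$ is positive semidefinite,
and $\U_m$ for the uniform state on $m\ge1$ bits. The \emph{trace distance} is
$\trdist{\rho-\sigma}=\frac12\|\rho-\sigma\|_1$. For positive definite
$\sigma$, the \emph{relative entropy} is
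$D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$, with $0\ln0=0$.

\begin{fact}[Monotonicity, see~\cite{Wat18}]\label{fact:mono}
A quantum channel does not increase the trace distance between two states.
\end{fact}

\begin{fact}[Pinsker's inequality~\cite{HOT81}, see~\cite{Wat18}]
\label{fact:pinsker}
For states $\rho,\sigma$ with $\sigma$ positive definite,
$D(\rho\|\sigma)\ge2\trdist{\rho-\sigma}^2$. In particular,
$D(\rho\|\sigma)\ge0$.
\end{fact}

The third fact is that the logarithm is operator concave and monotone. We
recall the standard proof.

\begin{fact}\label{fact:log}
If $P$ is a random positive definite matrix and $\Exp P\le Q$, then
$\Exp\ln P\le\ln Q$.
\end{fact}

\begin{proof}
Expanding $(P^{-1}-Q^{-1})P(P^{-1}-Q^{-1})\ge0$ and averaging gives
\[
 \Exp P^{-1}\ \ge\ 2Q^{-1}-Q^{-1}(\Exp P)Q^{-1}\ \ge\ Q^{-1}.
\]
Apply this to $P+sI$ and $Q+sI$, and use
$\ln Q-\ln P=\int_0^\infty\big((P+sI)^{-1}-(Q+sI)^{-1}\big)\,ds$.
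\end{proof}

\subsection{Independent Source Extractors}

For $k\ge0$, a \emph{$k$-source} is a random variable that takes no value with
probability above $2^{-k}$. Throughout,
$f:\zo^{n_1}\times\dots\times\zo^{n_t}\to\zo^m$ is a function of $t\ge2$
sources, and we abbreviate
\[
 Y=(X_1,\dots,X_{t-1}),\qquad X=X_t,\qquad f_y(x)=f(y,x).
\]

\begin{definition}[Marginal Security]
The function $f$ is a \emph{classical extractor} for $(k_1,\dots,k_t)$ with
error $\eps$ if $f(Y,X)$ is $\eps$-close to $\U_m$ in statistical distance
whenever the $X_i$ are independent $k_i$-sources. It is \emph{strong} if,
moreover, $(f(Y,X),Y)$ is $\eps$-close to $\U_m\ot Y$.
\end{definition}

The choice of the last source is a matter of labelling, so our results apply to
extractors that are strong in any $t-1$ of their sources.

\subsection{Quantum Seeded Extractors}

We write a classical-quantum state with $X\in\zo^n$ as
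$\rho_{XB}=\sum_x|x\rangle\langle x|\ot\rho_x$. Thus $\tr\rho_x=\Pr[X=x]$ and
$\rho_B=\sum_x\rho_x$.

\begin{definition}[Conditional Min-entropy]
We have $\Hmin(X|B)\ge k$ if there is a state $\sigma$ with
$\rho_x\le2^{-k}\sigma$ for all $x$.
\end{definition}

Taking traces shows that $X$ is then a $k$-source, and hence that $k\le n$.
When $\rho_{XB}$ is understood, we define for each $h:\zo^n\to\zo^m$
\[
 \Delta(h)=\trdist{\rho_{h(X)B}-\U_m\ot\rho_B}\in[0,1].
\]

\begin{definition}[Quantum Strong Seeded Extractor]
A function $\Ext:\zo^n\times\zo^d\to\zo^m$ is a \emph{quantum strong
$(k,\eps)$ extractor} if $\Exp_{s\sim\U_d}\Delta(\Ext(\cdot,s))\le\eps$
whenever $\Hmin(X|B)\ge k$.
\end{definition}

\section{Adversarial Model}\label{sec:model}

The definitions in this section are those of~\cite{CLW14}. Let $X_1,\dots,X_t$
be independent. The adversary prepares an arbitrary state on registers
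$A_1,\dots,A_t$, independently of the sources. When $X_i=x_i$, party $i$
applies a channel $\Phi_i^{x_i}$ from $A_i$ to a register $E_i$. The side
information is $E=E_1\cdots E_t$.

\begin{definition}[GE and OA Sources]
This system is a \emph{GE-$(k_1,\dots,k_t)$ source} if, for each $i$,
\[
 \Hmin\big(X_i\,\big|\,E_i,(A_j)_{j\ne i}\big)\ge k_i
\]
in the state where party $i$ alone has acted. It is an \emph{OA source} if, in
addition, the registers $A_i$ and $E_i$ are trivial for all but one $i$.
\end{definition}

In particular, each $X_i$ of a GE source is a $k_i$-source.

\begin{definition}[Strong GE and OA Security]
The \emph{error} of $f$ on a source is
\[
 \trdist{\rho_{f(Y,X)YE}-\U_m\ot\rho_{YE}}.
\]
We call $f$ \emph{strongly GE-secure} for $(k_1,\dots,k_t)$ with error $\eps$
if this is at most $\eps$ on every GE-$(k_1,\dots,k_t)$ source. Strong OA
security is defined in the same way.
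\end{definition}

\section{Equivalence of Strong OA and Strong GE Security}\label{sec:equiv}

An adversary who is told $Y$ can run the first $t-1$ channels on its own. This
is the simulation argument of~\cite{CLW14}, which we record as one inequality.
Given a GE-$(k_1,\dots,k_t)$ source, put $B=A_1\cdots A_{t-1}E_t$ and let
$\rho_{XB}$ be the state where party $t$ alone has acted. By definition,
$\Hmin(X|B)\ge k_t$. We take $\Delta$ with respect to this state.

\begin{lemma}\label{lem:sim}
The error of $f$ on a GE source is at most $\Exp_{y\sim Y}\Delta(f_y)$.
\end{lemma}

\begin{proof}
Conditioned on $Y=y=(x_1,\dots,x_{t-1})$, the state of $XE$ arises from
$\rho_{XB}$ by applying
$\Psi_y=\Phi_1^{x_1}\ot\dots\ot\Phi_{t-1}^{x_{t-1}}$ to $A_1\cdots A_{t-1}$.
Since $Y$ is classical, the error equals
$\Exp_y\trdist{\Psi_y(\rho_{f_y(X)B})-\Psi_y(\U_m\ot\rho_B)}$. Now use
Fact~\ref{fact:mono}.
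\end{proof}

\begin{theorem}\label{thm:equiv}
A function is strongly GE-secure for $(k_1,\dots,k_t)$ with error $\eps$ if and
only if it is strongly OA-secure with the same parameters.
\end{theorem}

\begin{proof}
Every OA source is a GE source. Conversely, given a GE-$(k_1,\dots,k_t)$
source, let party $t$ receive all of $A_1\cdots A_t$, act on $A_t$ as before,
and return $B$. This is an OA-$(k_1,\dots,k_t)$ source, because
$\Hmin(X|B)\ge k_t$ and each other $X_i$ is a $k_i$-source that leaks nothing.
The error of $f$ on it is exactly $\Exp_y\Delta(f_y)$, so Lemma~\ref{lem:sim}
gives the claim.
\end{proof}

\section{Obtaining Strong GE Security from Marginal Security}

By Lemma~\ref{lem:sim}, it remains to bound $\Exp_y\Delta(f_y)$. We do so first
for an unmodified strong extractor, and then for an extractor with one extra
source.

\subsection{With the collision argument}\label{sec:collision}

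\begin{theorem}\label{thm:direct}
Let $f$ be a strong classical extractor for $(k_1,\dots,k_{t-1},k)$ with $m$
output bits and error $\eps$, and let $0<\delta\le1$. Then $f$ is strongly
GE-secure for $(k_1,\dots,k_{t-1},k+\log(1/\delta))$ with error
\[
 \sqrt{(2^m\eps+\delta)/2}.
\]
\end{theorem}

\begin{proof}
Fix such a GE source, let $\rho_{XB}$ be as in Section~\ref{sec:equiv}, and put
$n=n_t$ and $\gamma=2^{-m}+\eps$. There is a state $\sigma$ with
\begin{equation}\label{eq:entropy}
 \rho_x\le\delta2^{-k}\sigma\qquad\text{for all }x,
\end{equation}
and consequently $2^{-n}\le\delta2^{-k}$. We bound $\Exp_y\Delta(f_y)$ for
every state satisfying~\eqref{eq:entropy}. By continuity we may assume that all
$\rho_x$ are positive definite, since~\eqref{eq:entropy} survives mixing
$\rho_{XB}$ and $\sigma$ with maximally mixed states at the same small weight.
Define
\[
 R_{x,y}=\sum_{u:\,f_y(u)=f_y(x)}\rho_u,
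 \qquad
 \tau=\frac{\rho_B+\delta\sigma}{1+\delta}.
\]
These operators are positive definite, and $\tau$ is a state.

\medskip\noindent\emph{(Step 1): sort the collisions.}
Fix $x$ and let $c(u)=\Pr_Y[f_Y(u)=f_Y(x)]$. The test that accepts $(z,y)$ when
$z=f_y(x)$ accepts $\U_m\ot Y$ with probability $2^{-m}$. Since $f$ is a strong
classical extractor, every $k$-source $W$ independent of $Y$ satisfies
\begin{equation}\label{eq:test}
 \Exp c(W)=\Pr[f_Y(W)=f_Y(x)]\le\gamma.
\end{equation}
List the strings $u\in\zo^n$ by decreasing $c(u)$. Let $W$ give mass $2^{-k}$
to each string in the set $L$ of the first $\lfloor2^k\rfloor$ strings, and any
remaining mass to the next string. By~\eqref{eq:test},
$\sum_{u\in L}c(u)\le2^k\gamma$. If $u\notin L$, then $c(u)$ is at most every
value that $c(W)$ takes, so $c(u)\le\gamma$. Using~\eqref{eq:entropy} for the
strings in $L$, we get
\begin{equation}\label{eq:key}
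 \Exp_yR_{x,y}
 =\sum_{u\in L}c(u)\rho_u+\sum_{u\notin L}c(u)\rho_u
 \ \le\ \gamma\delta\sigma+\gamma\rho_B
 =\gamma(1+\delta)\,\tau.
\end{equation}

\medskip\noindent\emph{(Step 2): take logarithms.}
Let $D_y=D(\rho_{f_y(X)B}\,\|\,\U_m\ot\rho_B)$. The state $\rho_{f_y(X)B}$ is
block diagonal. Its block at $z$ is $\sum_{x:f_y(x)=z}\rho_x$, which equals
$R_{x,y}$ for each $x$ in this sum. Hence
\begin{equation}\label{eq:identity}
 D_y=\ln2^m+\sum_x\tr\rho_x\big(\ln R_{x,y}-\ln\rho_B\big).
\end{equation}
By~\eqref{eq:key} and Fact~\ref{fact:log},
$\Exp_y\ln R_{x,y}\le\ln(\gamma(1+\delta))\,I+\ln\tau$ for every $x$. Since
$\rho_x\ge0$ and $\sum_x\rho_x=\rho_B$,
\[
 \Exp_yD_y\ \le\ \ln(1+2^m\eps)+\ln(1+\delta)-D(\rho_B\|\tau)
 \ \le\ 2^m\eps+\delta.
\]
Finally, Fact~\ref{fact:pinsker} gives
$(\Exp_y\Delta(f_y))^2\le\Exp_y\Delta(f_y)^2\le\frac12\Exp_yD_y$, and
Lemma~\ref{lem:sim} completes the proof.
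\end{proof}

For $0<\eps\le1$, the choice $\delta=\eps$ gives the error
\[
 \sqrt{(2^m+1)\eps/2}\ \le\ \sqrt{3\cdot2^{m-2}\eps}\ \le\ 2^m\sqrt\eps.
\]
If a two-source extractor for $(k_1,k_2)$ is strong in each source, we apply
the theorem once for each ordering of the sources. The extractor is then
GE-secure and strong in each source for
$(k_1+\log(1/\delta),k_2+\log(1/\delta))$, with the same error. This recovers
every assertion of~\cite[Theorem~5.3]{CLW14}.

\subsection*{Instantiations}

Dropping output bits does not increase the classical error. So suppose that a
two-source extractor for $(k_1,k_2)$ is strong in each source, outputs at least
$m$ bits, and has error at most $2^{-m-2s}$, where $s\ge0$. Taking
$\delta=2^{-2s}$ shows that its first $m$ bits are GE-secure and strong in each
source for $(k_1+2s,k_2+2s)$, with error $2^{-s}$. We apply this to the four
extractors considered in~\cite{CLW14}, all of which are strong in each source.
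We ignore rounding.

\begin{itemize}
\item For some constant $\alpha>0$, Bourgain's extractor~\cite{Bou05,Rao07}
takes two $n$-bit sources of min-entropy $(1/2-\alpha)n$ and outputs $\alpha n$
bits with error $2^{-\alpha n}$. With $\beta=\alpha/3$ and $m=s=\beta n$, it is
GE-secure at min-entropy $(1/2-\beta)n$ with error $2^{-\beta n}$.

\item Whenever Raz's extractor~\cite{Raz05} outputs $m'$ bits with error
$2^{-1.5m'}$ for $(k_1,k_2)$, its first $m\le3m'/8$ bits are GE-secure for
$(k_1+3m,k_2+3m)$ with error $2^{-1.5m}$.

\item The extractor of~\cite{DEOR04} on $n$-bit sources has classical error
$2^{-(k_1+k_2+1-n-m)/2}$ for $(k_1,k_2)$. Using this at $(k_1-2m,k_2-2m)$ shows
that it is GE-secure for $(k_1,k_2)$ with error $2^{-m}$ whenever
$11m\le k_1+k_2+1-n$.

\item By the probabilistic method (cf.~\cite{CG88}), there are extractors for
two $n$-bit sources of min-entropy $\log n+O(m)$ with $m$ output bits and error
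$2^{-3m}$. They are GE-secure at min-entropy $\log n+O(m)$ with error $2^{-m}$.
\end{itemize}

\subsection{With one extra independent source}\label{sec:extra}

The construction and the averaging argument below come from~\cite{CLW14}.
Starting from Lemma~\ref{lem:sim} removes the need to distinguish which source
leaks.

\begin{theorem}\label{thm:extra}
Let $\IExt$ be a classical extractor for $(k_1,\dots,k_t)$, not necessarily
strong, with $d$ output bits and error $\eps_1$. Let $\Ext$ be a quantum strong
$(k_{t+1},\eps_2)$ extractor with seed length $d$. Then
\[
 f(x_1,\dots,x_{t+1})=\Ext\big(x_{t+1},\IExt(x_1,\dots,x_t)\big)
\]
is strongly GE-secure for $(k_1,\dots,k_{t+1})$ with error $\eps_1+\eps_2$.
\end{theorem}

\begin{proof}
Here $Y=(X_1,\dots,X_t)$ and $X=X_{t+1}$. The function
$w(s)=\Delta(\Ext(\cdot,s))$ takes values in $[0,1]$ and has mean at most
$\eps_2$ under $\U_d$. Since $\IExt(Y)$ is $\eps_1$-close to $\U_d$, we get
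$\Exp_y\Delta(f_y)=\Exp w(\IExt(Y))\le\eps_1+\eps_2$. Apply
Lemma~\ref{lem:sim}.
\end{proof}

\subsection*{Instantiations}

For $n$-bit sources and $k\ge4\log(1/\eps_2)+O(1)$, there is an explicit
quantum strong $(k,\eps_2)$ extractor with output length
$m=k-4\log(1/\eps_2)-O(1)$ and seed length $d=O(\log^2(n/\eps_2)\log m)$
\cite[Corollary~5.4]{DPVR12}. Thus every explicit classical $t$-source
extractor with at least $d$ output bits gives an explicit strongly GE-secure
extractor for $t+1$ sources with $m$ output bits.

\end{document}
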